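# The Trimmed Lasso: A Short Proof of the Sparse Recovery Guarantee and Its Sharp Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main recovery theorem of Amir, Basri and Nadler for least squares penalized by the trimmed lasso. A single inequality, evaluated at the signal and at its estimate, yields both parts of the theorem and both parts of its power-1 counterpart. No reduction to exactly sparse signals is needed. One of the bounds is printed without a factor, the largest column norm of the matrix, that appears in its original proof. We prove that bound with the factor restored, and show that it is false in general without it. One further line gives a stronger bound, which is attained for every sparsity level and every penalty parameter.

## 1 Introduction

Let $A$ be an $n\times d$ matrix, let $y\in\mathbb R^n$ and let $1\le k<d$. Best subset selection is the problem

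$$
\min_x\ \|Ax-y\|_2\quad\text{s.t.}\quad \|x\|_0\le k. \tag{P0}
$$

It is NP-hard [10], and its constraint is commonly traded for a penalty, most often the $\ell_1$ norm [7]. A penalty that vanishes exactly on the feasible set of (P0) is the *trimmed lasso* $\tau_k(x)$, the sum of the $d-k$ smallest values among $|x_1|,\dots,|x_d|$. For $\lambda>0$, it leads to the power-2 and power-1 objectives

$$
F_\lambda(x)=\tfrac12\|Ax-y\|_2^2+\lambda\tau_k(x),\qquad
F^1_\lambda(x)=\|Ax-y\|_2+\lambda\tau_k(x).
$$

One line of work asks when minimizers or stationary points of such objectives are $k$-sparse [1, 3, 8, 11]. Another studies support recovery in statistical models [12]. Amir, Basri and Nadler [1] gave a deterministic guarantee. Under a one-sided restricted isometry condition, any vector whose objective is at most that of the truncated signal becomes, after truncation, an accurate estimate of the signal. This is the result that they single out as their main one. Their proof is the only one we know that covers all $\lambda>0$.

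This note makes two contributions. First, in Section 2.1 we obtain the guarantee, for both objectives, from one estimate that treats the signal and the computed vector alike. Second, in Section 2.2 we find the sharp form of the power-2 bound. This also settles a discrepancy between the statement and the proof in [1].

**Notations and Definitions.** The columns of $A$ are $a_1,\dots,a_d$, and $\lambda_b=\max_i\|a_i\|_2$. The vector $\Pi_k(x)$ keeps $k$ entries of $x$ of largest magnitude, with any choice among ties, and is zero elsewhere. Thus $\|x-\Pi_k(x)\|_1=\tau_k(x)$. We write $[s]_+=\max\{s,0\}$. All references to the text of [1] are to its arXiv version.

## 2 Recovery theory for the trimmed lasso

We address two questions: (i) how far can the truncated estimate be from the signal, and (ii) can the resulting bounds be improved? The proofs, which use no outside results, are in Appendix A.

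### 2.1 Sparse recovery guarantees

Throughout, $y=Ax_0+e$, where $x_0\in\mathbb R^d$ and $e\in\mathbb R^n$ are arbitrary. As in [1], the only assumption on $A$ is that for some $\alpha_{2k}>0$,

$$
\|Ah\|_2\ge\alpha_{2k}\|h\|_1\qquad\text{whenever }\|h\|_0\le 2k. \tag{2.1}
$$

In particular, $\lambda_b>0$. We combine the noise and the tail of the signal into

$$
\xi=\|e\|_2+\lambda_b\tau_k(x_0).
$$

The main theorem is [1, Theorem 2.5], with the correction explained below.

**Theorem 2.1.** *Assume (2.1). Let $\lambda>0$, and let $\hat x\in\mathbb R^d$ be any vector with $F_\lambda(\hat x)\le F_\lambda(\Pi_k(x_0))$.*

1. *The truncated estimate satisfies*
$$
\|\Pi_k(\hat x)-x_0\|_1\le\tau_k(x_0)+\frac{2\xi}{\alpha_{2k}}+\frac{\lambda_b\,\xi^2}{2\lambda\alpha_{2k}}. \tag{2.2}
$$
2. *If moreover $\|\hat x\|_0\le k$, then*
$$
\|\hat x-x_0\|_1\le\tau_k(x_0)+\frac{2\xi}{\alpha_{2k}}
=\frac{2\|e\|_2}{\alpha_{2k}}+\Big(1+\frac{2\lambda_b}{\alpha_{2k}}\Big)\tau_k(x_0). \tag{2.3}
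$$

The statement printed in [1] has, in place of (2.2),

$$
\|\Pi_k(\hat x)-x_0\|_1\le\tau_k(x_0)+\frac{2\xi}{\alpha_{2k}}+\frac{\xi^2}{2\lambda\alpha_{2k}}. \tag{2.4}
$$

This appears to be a misprint, since the proof in [1, Appendix B.1] arrives at (2.2). The two bounds coincide for normalized columns, and (2.2) implies (2.4) whenever $\lambda_b\le1$. For general matrices (2.4) is false. Corollary 2.5 proves it in the full range of parameters where it is true.

The same argument gives the power-1 guarantee, [1, Theorem 2.6], exactly as stated there.

**Theorem 2.2.** *Assume (2.1). Let $\lambda>0$, and let $\hat x\in\mathbb R^d$ be any vector with $F^1_\lambda(\hat x)\le F^1_\lambda(\Pi_k(x_0))$. Then*

$$
\|\Pi_k(\hat x)-x_0\|_1\le\tau_k(x_0)+\Big(1+\max\Big\{1,\frac{\lambda_b}{\lambda}\Big\}\Big)\frac{\xi}{\alpha_{2k}}. \tag{2.5}
$$

*If moreover $\|\hat x\|_0\le k$, then (2.3) holds.*

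Both theorems come from one observation. The function $\|Ax-y\|_2+\lambda_b\tau_k(x)$ bounds the residual of $\Pi_k(x)$ for every $x$, and $\xi$ is simply its value at $x_0$. Adding its values at $x_0$ and at $\hat x$ gives an error bound, (A.2), that assumes nothing about either vector. Each of the four assertions then follows by substituting the hypothesis into that bound.

**Comparison with earlier proofs.** The proof of Theorem 2.1 in [1] is elementary and has three stages. It first treats a $k$-sparse $x_0$. It then reduces the general case to that one, by moving the tail of $x_0$ into a new noise vector and converting the resulting bound back. Finally, it starts again for a $k$-sparse $\hat x$. Theorem 2.2 is proved separately, in four cases. The proof below has no auxiliary recovery problem and no preliminary special case. It invokes (2.1) once for both theorems together.

The individual inequalities are not new; the simplification lies in the steps removed. Inequality (A.1) is the usual Lipschitz estimate behind exact penalization by a distance function [5]. Its two instances occur in [1], in different proofs. Comparing two sparse vectors through their residuals is the standard argument for ideal decoders; see Bourrier et al. [4], who build on [6], and especially Keriven and Gribonval [9, Theorem 1(ii)]. The argument in [9] essentially gives (2.3). It concerns an estimate that lies in the model set, and so does not give (2.2). For other error bounds on approximately sparse estimates, see [2].

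### 2.2 Sharpness of the guarantees

The results of this subsection are not needed for Theorems 2.1 and 2.2. The first improves the last term of (2.2).

**Theorem 2.3.** *Under the assumptions of Theorem 2.1,*

$$
\|\Pi_k(\hat x)-x_0\|_1\le\tau_k(x_0)+\frac{2\xi}{\alpha_{2k}}+\frac{\lambda_b}{2\lambda\alpha_{2k}}\Big[\xi-\frac{\lambda}{\lambda_b}\Big]_+^2. \tag{2.6}
$$

Thus, once $\lambda\ge\lambda_b\xi$, the bound in (2.3) applies to $\Pi_k(\hat x)$ whether or not $\hat x$ is sparse. This threshold scales with the noise and the tail of the signal. By comparison, [1, Theorem 2.1] ensures that local minima are sparse when $\lambda>\lambda_b\|y\|_2$.

The next theorem shows that (2.3), (2.5) and (2.6) are attained.

**Theorem 2.4.** *Let $k\ge1$, $\lambda,\beta>0$ and $\varepsilon,t_0\ge0$. There is a $2k\times(2k+1)$ matrix $A$ with $\lambda_b=\beta$ that satisfies (2.1) with $\alpha_{2k}=\beta/(2k)$ and has the following property. For each of (2.3), (2.5) and (2.6), there are $x_0,e,\hat x$ with $\tau_k(x_0)=t_0$ and $\|e\|_2=\varepsilon$ that meet the hypotheses of the bound and turn it into an equality.*

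Sharpness here refers to all vectors $\hat x$ allowed by the hypotheses. We do not claim it for global minimizers alone. Together, the last two theorems decide when the printed bound is valid.

**Corollary 2.5.** *Fix $k\ge1$, $\lambda,\lambda_b>0$ and $\xi\ge0$. Inequality (2.4) holds in every instance of Theorem 2.1 with these values if and only if $\lambda\ge(\lambda_b-\sqrt{\lambda_b})\,\xi$.*

For a concrete counterexample to (2.4), take $k=1$, $\lambda=4$ and

$$
A=\begin{pmatrix}2&2&-4\\2\sqrt3&-2\sqrt3&0\end{pmatrix},\qquad
x_0=(0,-3,0),\qquad e=(4,0),\qquad \hat x=(3,0,2).
$$

Here $\lambda_b=\xi=4$. Condition (2.1) holds with $\alpha_2=2$, because for $i\ne j$,

$$
\|pa_i+qa_j\|_2^2=16(p^2-pq+q^2)\ge4(|p|+|q|)^2.
$$

Since $A\hat x=y$, we have $F_\lambda(\hat x)=8=F_\lambda(x_0)$. The error $\|\Pi_1(\hat x)-x_0\|_1$ equals $6$, while the right-hand side of (2.4) equals $5$.

## References

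[1] T. Amir, R. Basri and B. Nadler. The trimmed lasso: Sparse recovery guarantees and practical optimization by the generalized soft-min penalty. *SIAM J. Math. Data Sci.* 3 (2021), 900–929. arXiv:2005.09021.

[2] M. Babaie-Zadeh, C. Jutten and H. Mohimani. On the error of estimating the sparsest solution of underdetermined linear systems. arXiv:1112.0789.

[3] D. Bertsimas, M. S. Copenhaver and R. Mazumder. The trimmed lasso: Sparsity and robustness. arXiv:1708.04527.

[4] A. Bourrier, M. E. Davies, T. Peleg, P. Pérez and R. Gribonval. Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems. *IEEE Trans. Inform. Theory* 60 (2014), 7928–7946.

[5] F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.

[6] A. Cohen, W. Dahmen and R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* 22 (2009), 211–231.

[7] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Springer, 2013.

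[8] J. Gotoh, A. Takeda and K. Tono. DC formulations and algorithms for sparse optimization problems. *Math. Program.* 169 (2018), 141–176.

[9] N. Keriven and R. Gribonval. Instance optimal decoding and the restricted isometry property. arXiv:1802.09905.

[10] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24 (1995), 227–234.

[11] S. Yagishita and J. Gotoh. Exact penalization at d-stationary points of cardinality- or rank-constrained problem. arXiv:2209.02315.

[12] J. Yun, P. Zheng, E. Yang, A. Lozano and A. Aravkin. M-estimation with the trimmed $\ell_1$ penalty. arXiv:1805.07495.

## Appendix A. Proofs

### A.1 Sparse recovery guarantees

Write $r=\|A\hat x-y\|_2$ and $t=\tau_k(\hat x)$.

**Proof of Theorem 2.1.** Since $\|Av\|_2\le\sum_i|v_i|\,\|a_i\|_2\le\lambda_b\|v\|_1$ for all $v$, every $x\in\mathbb R^d$ satisfies

$$
\|A\Pi_k(x)-y\|_2\le\|Ax-y\|_2+\lambda_b\tau_k(x). \tag{A.1}
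$$

The right-hand side equals $\xi$ at $x_0$ and $r+\lambda_bt$ at $\hat x$. As $\Pi_k(\hat x)-\Pi_k(x_0)$ is $2k$-sparse, the triangle inequality and (2.1) give

$$
\|\Pi_k(\hat x)-x_0\|_1
\le\tau_k(x_0)+\frac{\|A\Pi_k(\hat x)-A\Pi_k(x_0)\|_2}{\alpha_{2k}}
\le\tau_k(x_0)+\frac{\xi+r+\lambda_bt}{\alpha_{2k}}. \tag{A.2}
$$

By hypothesis, $r^2+2\lambda t\le\|A\Pi_k(x_0)-y\|_2^2\le\xi^2$. Hence $r\le\xi$ and $t\le\xi^2/(2\lambda)$, and (A.2) yields (2.2). For a $k$-sparse $\hat x$ we have $t=0$ and $\Pi_k(\hat x)=\hat x$, so it yields (2.3). ∎

**Proof of Theorem 2.2.** Inequality (A.2) holds for every $\hat x$. The hypothesis now gives $r+\lambda t\le\|A\Pi_k(x_0)-y\|_2\le\xi$. So $r+\lambda_bt$ is at most $\max\{1,\lambda_b/\lambda\}\,\xi$, and is at most $\xi$ when $t=0$. Substituting in (A.2) gives (2.5) and (2.3). ∎

### A.2 Sharpness of the guarantees

**Proof of Theorem 2.3.** Put $\mu=\lambda/\lambda_b$. From $r^2+2\lambda t\le\xi^2$,

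$$
2\mu\,(r+\lambda_bt-\xi)\le2\mu(r-\xi)+\xi^2-r^2=(\xi-\mu)^2-(r-\mu)^2\le[\xi-\mu]_+^2. \tag{A.3}
$$

The last step is immediate if $\xi\ge\mu$, and otherwise follows from $r\le\xi<\mu$. Substituting in (A.2) gives (2.6). ∎

**Proof of Theorem 2.4.** We take as columns the vertices of a regular simplex centered at the origin. Let $d=2k+1$. The matrix $\frac{\beta^2}{2k}(dI-\mathbf 1\mathbf 1^T)$ is positive semidefinite of rank $2k$, so it equals $A^TA$ for some $2k\times d$ matrix $A$. The columns of $A$ have norm $\beta$ and sum to zero. If $h$ is $2k$-sparse, then $\|h\|_2^2\ge\|h\|_1^2/(2k)$, and so

$$
\|Ah\|_2^2=\frac{\beta^2}{2k}\Big(d\|h\|_2^2-\Big(\sum_ih_i\Big)^2\Big)
\ge\frac{\beta^2}{2k}\Big(\frac d{2k}-1\Big)\|h\|_1^2=\frac{\beta^2}{4k^2}\|h\|_1^2.
$$

This is (2.1) with $\alpha_{2k}=\beta/(2k)$.

Let $\xi=\varepsilon+\beta t_0$. If $\xi=0$, take $x_0$, $e$ and $\hat x$ to be zero. Otherwise, given any $r,t\ge0$ that are not both zero, set $s=t+(\xi+r)/\beta$ and

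$$
x_0=(\underbrace{0,\dots,0}_{k},\underbrace{-s,\dots,-s}_{k},-t_0),\qquad
\hat x=(\underbrace{s,\dots,s}_{k},\underbrace{0,\dots,0}_{k},t),\qquad
e=-\frac{\varepsilon}{\beta}a_d.
$$

Since $s>\max\{t,t_0\}$, the map $\Pi_k$ sets the last entry of $x_0$ and of $\hat x$ to zero and keeps the others. Hence $\tau_k(x_0)=t_0$ and $\tau_k(\hat x)=t$. Using $a_1+\dots+a_{2k}=-a_d$, we get

$$
A\hat x-y=-\frac r\beta a_d,\qquad A\Pi_k(x_0)-y=\frac\xi\beta a_d.
$$

These residuals have norms $r$ and $\xi$. Moreover,

$$
\|\Pi_k(\hat x)-x_0\|_1=t_0+2ks=t_0+\frac{\xi+r+\beta t}{\alpha_{2k}},
$$

so (A.2) is an equality. It remains to choose $r$ and $t$.

- For (2.3), take $(r,t)=(\xi,0)$.
- For (2.5), take $(r,t)=(\xi,0)$ if $\lambda\ge\beta$, and $(r,t)=(0,\xi/\lambda)$ otherwise.
- For (2.6), take $r=\min\{\xi,\lambda/\beta\}$ and $t=(\xi^2-r^2)/(2\lambda)$, which gives equality throughout (A.3).

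In each case the relevant objective takes the same value at $\hat x$ and at $\Pi_k(x_0)$, and the bound is attained. ∎

**Proof of Corollary 2.5.** By Theorems 2.3 and 2.4, inequality (2.4) holds in all the instances in question exactly when $\lambda_b[\xi-\lambda/\lambda_b]_+^2\le\xi^2$. This is equivalent to $\xi-\lambda/\lambda_b\le\xi/\sqrt{\lambda_b}$, which is the stated condition. ∎
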